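# Multi-Stage Freight Procurement at the Cost of Its Two-Stage Relaxation, with Independent Stages and Polylogarithmically Larger Yards

Claude

*Autonomous unpublished manuscript*

A shipper that buys capacity contracts must book whole ships in advance and load them before later supplies and demands are known. We show that, when the data of different stages are independent, yard space compensates for both restrictions. Consider any clairvoyant single-commodity plan, on any network, whose stock range and inbound cargo at each site $i$ are at most $r_i$. We construct a non-anticipative policy that obeys the same ship capacities and has no larger expected cost under any convex freight tariff. With high probability, its stock at site $i$ stays within a polylogarithmic multiple of $r_i$ of the clairvoyant stock. Given initial stock and free space of that size, a sampled two-stage model yields contracts and a multi-stage policy whose expected total cost is within any prescribed tolerance of the two-stage optimum with buffers $r_i$. Suppose also that timetables are negotiable and that $r_i$ covers one ship and one stage of contracted capacity. Then linear programming suffices, and it produces whole-ship timetables that are evenly spread up to logarithmically many ships. For an exact match with the plan, a logarithmic factor in the number of sites is necessary, and a linear factor is necessary if stages may be dependent.

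*Key words:* freight procurement, transportation-inventory management, multi-stage stochastic optimization, non-anticipativity, resource augmentation

## 1. Introduction

Bulk shippers buy much of their transportation through contracts of affreightment, which fix the size and timing of ships for about a year. The value of a contract depends on how its ships will be loaded as supplies and demands unfold. Procurement is therefore a multi-stage stochastic program with integer first-stage decisions, and its scenario tree grows exponentially with the number of stages.

A two-stage model avoids the tree by assuming that the whole year is revealed once the contracts are signed. Its linear relaxation also allows fractions of ships. This paper asks what a real shipper needs in order to achieve the cost that these models promise.

### 1.1. Background

Our starting point is Anonymous (n.d.), which introduces the stochastic freight procurement and transportation-inventory management problem (SFPTMP) for a steel manufacturer's iron ore imports. That study argues that two-stage models misrepresent the shipper's information, proves the problem NP-hard, and solves instances with up to nine stages by stochastic dual dynamic programming (SDDP). It gives no polynomial bound on the work required and no bound on the error of the two-stage model.

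### 1.2. Contributions

We prove three results.

1. **Procurement (Theorem 1).** With independent stages and polylogarithmically larger yards, a feasible multi-stage solution attains the cost of a buffer-constrained two-stage model, up to any tolerance. Listed bids require one mixed-integer program with one binary variable per bid. Negotiated timetables, under two further conditions on the buffers, require only linear programs. Program sizes and all other work are polynomial in the dimensions, the numerical data and the inverse tolerance.
2. **Non-anticipativity (Theorem 2).** With independent stages, every clairvoyant plan can be converted into a policy with no extra ship capacity and no extra expected freight cost. With high probability, the buffers grow by a factor that is polylogarithmic in the horizon and in the ratio of total to smallest buffer. No stationarity, connectivity or spare capacity is assumed.
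3. **Limits (Theorem 3).** The factor in Theorem 2 must be at least logarithmic in the number of sites. It must be at least linear if independence is dropped or if the stock bound is required in every scenario.

The algorithms use only samples of the data and allow random spot rates, which Anonymous (n.d.) leaves for future work. The constants are large, and we make no computational claim for instances of the size solved there.

### 1.3. Outline

Section 2 reviews related work. Section 3 describes the problem, and Section 4 gives the benchmark and the procurement theorem. Section 5 constructs the policy, and Section 6 adapts it to whole ships. Section 7 gives lower bounds, and Section 8 concludes. All proofs are in Appendix A.

## 2. Literature Review

Stochastic freight procurement has mostly been modeled in two stages (Ma et al. 2010, Lee et al. 2021). Anonymous (n.d.) and Vassos et al. (2025) use multi-stage models and SDDP (Pereira and Pinto 1991). Iteration bounds for SDDP can be polynomial in the horizon (Leclère 2026), but the standard bounds are exponential in the state dimension (Lan 2022). Zhang and Jaillet (2025) give a first-order method whose cost is linear in the horizon and exponential in the inverse accuracy. See Cetin et al. (2025) for related work on packing. We avoid both exponentials by enlarging the yards.

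For a single store, causal and clairvoyant control have been compared by Lifshits and Setterqvist (2015) and Correa et al. (2023). For networks, Lyapunov methods trade storage against a positive cost gap, with constants that depend on the instance (Huang and Neely 2011, Qin et al. 2015). Anshelevich et al. (2008) prove stability under adversarial inputs. The closest polylogarithmic bounds concern balancing items that arrive on independent, identically distributed edges (Gupta et al. 2020, Bansal and Feldheim 2022). To our knowledge, no earlier result matches the expected cost of an arbitrary clairvoyant flow plan with a polylogarithmic loss in storage.

Several ingredients are borrowed. Averaging scenario solutions goes back to Rockafellar and Wets (1991). Small linear feedback on an accumulated error is the idea of the self-balancing walk of Alweiss et al. (2021), and Lemma 4 is a variant of their walk. Following errors backward through an averaging process is due to Rabani et al. (1998). The entropy estimate in Lemma 3 follows the method of Benjamini et al. (2015). Theorem 3(b) adapts the carpool adversary (see Ajtai et al. 1998). The main new ingredient is a recursion that obtains feasible corrections, at every time scale, from the clairvoyant plan itself.

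## 3. Problem Description and Notation

One commodity moves among $n\ge2$ sites during periods $1,\dots,T$, which are grouped into $P$ consecutive stages. The data $\xi_p$ of stage $p$ are observed when it begins. They determine the net supplies $d_{i,t}$ in its periods. Except in Theorem 3(b), **the variables $\xi_1,\dots,\xi_P$ are independent**. They have finite supports and may have different laws. Data within a stage may be arbitrarily dependent.

An arc $a$ leaves site $i(a)$ in period $t_1(a)$ and reaches a different site $j(a)$ in period $t_2(a)\in[t_1(a),T]$. It belongs to the stage in which it leaves. A *plan* assigns flows $z_a(\xi)\ge0$ to every scenario $\xi$. A *policy* is a plan, possibly randomized, whose stage-$p$ flows depend on the data only through $\xi_1,\dots,\xi_p$.

Let $\mathbf 1_i$ be the $i$th unit vector. For any signed flow $z$, define

$$\partial_t z=\sum_{a:\,t_1(a)\le t}z_a(\mathbf 1_{j(a)}-\mathbf 1_{i(a)}),\qquad \partial z=\partial_Tz,\qquad w_{i,t}(z)=\sum_{a:\,j(a)=i,\ t_1(a)\le t<t_2(a)}z_a .$$

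Thus $w_{i,t}$ is the cargo in transit to $i$. With initial stock $q_i^0$, the *net stock* $x_{i,t}$ satisfies

$$x_{i,t}(z)+w_{i,t}(z)=q^0_i+\sum_{t'\le t}d_{i,t'}+(\partial_tz)_i. \tag{1}$$

We call $x_{i,t}+w_{i,t}$ the *position*.

A plan *has buffers* $r>0$ if, for all $i$ and $t$, the stock $x_{i,t}$ varies by at most $r_i$ across scenarios and $w_{i,t}\le r_i$ in every scenario. Put

$$N=\frac{\sum_i r_i}{\min_i r_i},$$

which equals $n$ for equal buffers. Absolute values and inequalities of vectors are coordinatewise. Logarithms are natural, and $C$ denotes a sufficiently large absolute constant.

In the SFPTMP, every arc runs from a supplier ($d_{i,t}\ge0$) to a customer ($d_{i,t}\le0$). Site $i$ has yard capacity $\bar q_i$. A supplier needs $x_{i,t}\ge0$, and any excess over $\bar q_i$ is backlogged. A customer needs $x_{i,t}\le\bar q_i$, and negative stock is backlogged. Holding and backlog costs are linear, and $h_i$ denotes the unit holding cost.

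Flow on arc $a$ costs $c_a\ge0$ per unit. A spot arc has unlimited capacity, and its rate may depend on the data of its stage. A contract arc has a deterministic rate and a capacity $y_a$ that is bought before stage 1 at a linear price. We consider two ways of buying it.

* **Listed bids.** This is the setting of Anonymous (n.d.). All arcs of bid $b$ share one capacity in $\{0\}\cup[\underline m_b,\overline m_b]$.
* **Negotiated timetables.** Contract lane $\ell$ has a ship size $m_\ell$ and one arc in each period $1,\dots,T_\ell$. The shipper books an integer number $X_{\ell,t}$ of ships on each arc. Carriers want these ships evenly spaced, so we define the *spread* of a timetable as
$$\max_{\ell,\,t\le T_\ell}\Big|\sum_{t'\le t}X_{\ell,t'}-\frac t{T_\ell}\sum_{t'\le T_\ell}X_{\ell,t'}\Big|.$$

## 4. Model Formulation

The benchmark is the two-stage model with buffers $r$:

$$Z(r)=\min_{y\in\mathcal Y,\ z}\ \ \text{price}(y)+\mathbb E\Big[\sum_ac_az_a+\sum_{i,t}h_ix_{i,t}\Big] \tag{2}$$

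$$\text{s.t.}\quad 0\le z_a\le y_a,\qquad |x_{i,t}-q^0_i|\le r_i/2,\qquad w_{i,t}\le r_i\qquad\text{in every scenario}. \tag{3}$$

Here $y_a=\infty$ on spot arcs, and there are no non-anticipativity constraints.

For listed bids, $\mathcal Y$ is the set of admissible capacities. For negotiated timetables, we assume that $m_\ell\le r_i$ at both ends of each lane. The set $\mathcal Y$ then consists of the capacities $y_a=m_\ell\pi_a$ with *real* ship numbers $\pi_a\ge0$, subject to two linear conditions:

* the spread of $\pi$ is at most one;
* the contract arcs of any one stage that touch site $i$ have total capacity at most $r_i$.

In this case (2)–(3) is a linear program.

Scale volumes so that $\min_ir_i=1$, and fix a tolerance $\eta\in(0,1]$. Let $\Gamma\ge2$ bound $n$, $T$, the numbers of arcs and bids, all unit costs and prices, and the numbers $r_i$, $|d_{i,t}|$, $\overline m_b$, $1/m_\ell$ and $1/\eta$. Data are rational. "Polynomial" means polynomial in $\Gamma$ and the bit length of the numbers.

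**THEOREM 1.** *Suppose that the stages are independent, that (3) is feasible for some $y\in\mathcal Y$, and that*

$$\kappa r_i\le q^0_i\le\bar q_i-\kappa r_i\quad\text{for all }i,\qquad \kappa=C\log^4\Gamma .$$

*A randomized algorithm with sample access to the stage data finds contracts and a policy for the SFPTMP that are feasible in every scenario. Their expected total cost, over the data and the algorithm's randomness, is at most $Z(r)+\eta$.*

*(a) For listed bids, the algorithm solves one mixed-integer linear program of polynomial size, with one binary variable per bid. All other work, including running the policy, takes polynomial time.*

*(b) For negotiated timetables, all work takes polynomial time. The timetable consists of whole ships and has spread $O(\log\Gamma)$.*

This is a resource augmentation guarantee. Both shippers start with the same stock and pay to hold it, but the benchmark must keep its stock in a narrower band. We do not claim to approximate the unrestricted optimum for the same yards.

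## 5. A Recursive Resampling Approach

The following theorem holds on any directed network, including networks with transshipment.

**THEOREM 2.** *Let the stages be independent, let $z^*$ be a plan with buffers $r$, and let $0<\delta<1/2$. There is a policy $z$ with the following properties.*

*(i) For every arc $a$ of stage $p$ and every convex function $\varphi$,*
$$\mathbb E[\varphi(z_a)\mid\xi_p]\le\mathbb E[\varphi(z^*_a)\mid\xi_p].$$

*(ii) With probability at least $1-\delta$, for all $i$ and $t$,*
$$|x_{i,t}(z)-x_{i,t}(z^*)|\le C\log^2(2P)\,\log N\,\log(nT/\delta)\;r_i .$$

By (i), the policy has the same mean flows as $z^*$. It also obeys, in every scenario, each arc capacity that $z^*$ obeys. These capacities, and the convex tariffs $\varphi$, may depend on the current stage's data.

For an arc $a$ of stage $p$, put

$$\bar z_a=\mathbb E[z^*_a\mid\xi_p],\qquad f_a=\mathbb E[(z^*_a-\bar z_a)^+\mid\xi_p].$$

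The policy $\bar z$ satisfies (i), but its stocks can drift like a random walk. The drift arises because the clairvoyant ships differently when the other stages have different data. Those differences also show where flow can be rerouted, and we use them to remove the drift.

### 5.1. The Decomposition Step

For an array $\beta=(\beta_{ij})_{i\ne j}$, write $[\beta]=\sum_{i,j}\beta_{ij}(\mathbf 1_j-\mathbf 1_i)$. The array has *load at most* $\lambda$ if $\sum_j(|\beta_{ij}|+|\beta_{ji}|)\le\lambda r_i$ for every $i$. The symbol $\circ$ denotes the entrywise product.

**LEMMA 1.** *From a signed flow $\Delta$ one can compute, in polynomial time, signed flows $\Delta^{ij}$ and numbers $\alpha_{ij}\ge0$ such that, for every $t$,*

$$\partial\Delta^{ij}=\alpha_{ij}(\mathbf 1_j-\mathbf 1_i),\qquad \partial\Delta=[\alpha],\qquad \sum_{i,j}|\Delta^{ij}|\le|\Delta|,\qquad\sum_{i,j}|\partial_t\Delta^{ij}|\le|\partial_t\Delta| .$$

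### 5.2. The Sampling Step

Add empty stages so that $P=2^L$ with $L\ge1$, and set $\varepsilon=1/(40L)$. Repeated halving of the stages gives a binary tree of *blocks*. Let $\xi_I$ denote the data of block $I$.

For each block $I$ we define a randomized procedure with input $\xi_I$. It returns signed flows $(G^c)_{c\in\mathcal C_I}$ on the arcs of $I$. At the root it returns the single flow $G^0=z^*(\xi)$. For a block $I$ with parent $J$ and sibling $I'$, it works as follows.

1. Draw two independent samples $\zeta,\tilde\zeta$ of $\xi_{I'}$.
2. Run the procedure for $J$ independently on $(\xi_I,\zeta)$ and $(\xi_I,\tilde\zeta)$. Restrict the outputs to the arcs of $I$, and call them $(G^c)$ and $(\tilde G^c)$.
3. Apply Lemma 1 to each $\Delta^c=G^c-\tilde G^c$, obtaining flows $\Delta^{c,ij}$ and an array $\alpha^c$. Put $\alpha=\sum_c\alpha^c$.
4. Return the flows $G^c$ for $c\in\mathcal C_J$, and the new flows $G^{(I,i,j)}=\varepsilon\sum_c\Delta^{c,ij}$ for $i\ne j$.

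One run evaluates $z^*$ at most $P$ times and returns at most $1+Ln^2$ flows. Let $\bar G^c_I(\xi_I)$ be the mean output for input $\xi_I$. For a single stage $p$ we have $\bar G^0_{p,a}=\bar z_a$.

**LEMMA 2.** *In every run, $\sum_c|\partial_t\Delta^c|\le6r$ for all $t$, the array $\alpha$ has load at most $6$, and the output satisfies $\sum_{c\ne0}|\partial_tG^c|\le r$. For every arc $a$ of stage $p$, $\sum_{c\ne0}|\bar G^c_{p,a}|\le f_a/8$.*

### 5.3. The Feedback Step

Errors are recorded in *accounts* $W\in\mathbb R^n$. For a threshold $K$, define

$$\Theta_{ij}(W)=\frac1{2K}\Big(\frac{W_i}{r_i}-\frac{W_j}{r_j}\Big).$$

The next lemma says that an account stays small if errors occur only between sites that can also exchange stock. Its tail bound does not depend on the number of steps.

**LEMMA 3.** *Let $K\ge\lambda\ge1$ and $H\ge1$. Let $A^s\ge0$ be deterministic arrays and $\beta^s$ be arrays adapted to a filtration $(\mathcal F_s)$, all of load at most $\lambda$. Suppose that*

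$$\mathbb E\big([\beta^s]\mid\mathcal F_{s-1}\big)=0,\qquad\mathbb E\big(|\beta^s_{ij}|\mid\mathcal F_{s-1}\big)\le HA^s_{ij}.$$

*Define $W_0=0$ and*

$$W_s=W_{s-1}+[A^s\circ\Theta(W_{s-1})]+[\beta^s]. \tag{4}$$

*Then $\mathbb EW_s=0$, $|W_s|\le\lambda sr$, and for every $s$ and $i$,*

$$\Pr(|W_{s,i}|\ge Kr_i)\le2\exp\Big(-\frac K{5\lambda H\log N}\Big).$$

Before each nonleaf block $J$ begins, the shipper fixes coefficients $\theta^J_{ij}\in[-1,1]$. Put $\theta_0=1$, and put $\theta_{(I,i,j)}=\theta^J_{ij}$ for both children $I$ of $J$. Define

$$Z_I=\sum_{c\in\mathcal C_I}\theta_c\,\bar G^c_I(\xi_I).$$

At the root this flow is $z^*$. At the leaves it is non-anticipative.

To compare consecutive levels, let $\mathbb E^*$ denote expectation over the procedure for $I$ when the input is $\xi_I$ and $\zeta$ is set to the true $\xi_{I'}$. For $c\in\mathcal C_J$ we have $\mathbb E^*\Delta^c=\bar G^c_J|_I-\bar G^c_I$. Therefore

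$$Z_I-Z_J|_I=-\sum_{c\in\mathcal C_J}\theta_c\,\mathbb E^*\Delta^c+\sum_{i,j}\theta^J_{ij}\,\bar G_I^{(I,i,j)}. \tag{5}$$

Applying $\partial$ and summing over the two children gives

$$\partial(Z_I+Z_{I'}-Z_J)=[A^J\circ\theta^J]+[\beta^J], \tag{6}$$

where

$$A^J=\varepsilon\sum_{I}\mathbb E\alpha,\qquad\beta^J=\sum_{I}\Big(-\sum_{c\in\mathcal C_J}\theta_c\,\mathbb E^*\alpha^c+\varepsilon\,\theta^J\circ\big(\mathbb E(\alpha\mid\xi_I)-\mathbb E\alpha\big)\Big). \tag{7}$$

In (7), $I$ ranges over the children of $J$, and $\alpha^c,\alpha$ come from the procedure for $I$. The array $A^J$ is deterministic, and $\beta^J$ is known when $J$ ends.

The shipper keeps one account for each depth. It is updated by (4), with $A^J$ and $\beta^J$, after each block $J$ of that depth. The *target* for $\theta^J$ is $\Theta(W)$ clipped to $[-1,1]$, where $W$ is this account when $J$ begins. We allow small deviations from the targets so that expectations can later be estimated.

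**PROPOSITION 1.** *Let $0\le\tau\le1/P$, $0<\rho\le1/P^2$ and $K=3200L\log N\log(2nP/\rho)$. Suppose that, outside an event of probability at most $\rho$, all coefficients are within $\tau$ of their targets. Then $|\mathbb E\theta_c|\le\tau+\rho P$ for $c\ne0$. The policy*

$$z_a=\bar z_a+\sum_{c\in\mathcal C_p\setminus\{0\}}(\theta_c-\mathbb E\theta_c)\,\bar G^c_{p,a}(\xi_p) \tag{8}$$

*satisfies $|z_a-\bar z_a|\le f_a/4$ and Theorem 2(i). With probability at least $1-3\rho$, for all $i$ and $t$,*

$$|\partial_t(z-z^*)|\le\big(L(K+14)+2\big)r,\qquad w_{i,t}(z)\le\big(4+2\log(nT/\rho)\big)r_i .$$

## 6. Extension to Whole-Ship Timetables

Consider negotiated timetables. Let $z^*$ be a plan with buffers $r$ that obeys capacities $y\in\mathcal Y$, and assume that $N$ and the size of the network are $\Gamma^{O(1)}$. We call a quantity *negligible* if it can be made at most $\Gamma^{-c}$, for any fixed $c$, by increasing the constants in the construction.

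Split each contract arc, together with its flow, into $\lceil2\pi_a\rceil$ equal copies. There are still $\Gamma^{O(1)}$ arcs, and now $0<\pi_a\le1/2$. Let $z$ be the policy (8), with $\tau$ and $\rho$ negligible. Write $m_a$ for the ship size on arc $a$, and put

$$u_a=\mathbb Ez^*_a/y_a,\qquad\sigma_a=u_a(1-u_a).$$

### 6.1. Timetable Construction

Number the contract arcs in order of departure. For arc $a$ from $i$ to $j$ on lane $\ell$, define a vector with one coordinate per site and one per lane:

$$v_a=\frac1{\sqrt3}\Big(\frac{m_au_a}{r_j}\mathbf 1_j-\frac{m_au_a}{r_i}\mathbf 1_i+\mathbf 1_\ell\Big).$$

Fix $K'\ge1$ and start from $V_0=0$. For each $a$ in turn, let $\vartheta^\circ_a=-\langle v_a,V_{a-1}\rangle/(2K')$, and let $\vartheta_a$ be this number clipped to $[-\frac12,\frac12]$. Book a ship ($X_a=1$) with probability $\tilde\pi_a=\pi_a(1+\vartheta_a)$, and otherwise put $X_a=0$. Then set

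$$V_a=V_{a-1}+(\pi_a\vartheta^\circ_a+X_a-\tilde\pi_a)\,v_a .$$

All of this is done before stage 1.

**LEMMA 4.** *For any vectors with $\|v_a\|_2\le1$, we have $\mathbb EV_a=0$ and $\|V_a\|_2\le a$. For every fixed $\psi$ with $\|\psi\|_2\le1$, $\Pr(|\langle\psi,V_a\rangle|\ge K')\le2e^{-K'/7}$.*

### 6.2. Loading the Ships

The timetable balances mean loads. The booked ships must also carry the fluctuations that $z$ places on arcs without a ship. We arrange this in two steps, leaving all other arcs unchanged.

First we move each contract flow close to its mean. Let $\hat z_a$ be the conditional mean of $z_a$ just before its stage begins, and put

$$z'_a=\hat z_a+\theta'_a\,y_a\sigma_a/8. \tag{9}$$

Then we place the cargo on the booked ships:

$$b_a=z'_a-y_au_a+\theta''_a\,y_a\sigma_a/8,\qquad z''_a=X_a\big(m_au_a+b_a/\tilde\pi_a\big). \tag{10}$$

The coefficients $\theta'_a,\theta''_a\in[-1,1]$ have as targets the clipped values of $\Theta_{i(a)j(a)}$ for two further accounts of the form (4), with threshold $C\log^2\Gamma$.

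* The first account takes one step per stage. Its entries $A_{ij}$ and $\beta_{ij}$ are the sums of $y_a\sigma_a/8$ and of $\hat z_a-z_a$, respectively, over that stage's contract arcs from $i$ to $j$.
* The second takes one step per contract arc. Its only nonzero entries are $A_{i(a)j(a)}=y_a\sigma_a/8$ and $\beta_{i(a)j(a)}=(X_a/\tilde\pi_a-1)b_a$.

Each coefficient is fixed before its step. The flows $z$ and $z'$ make no use of the timetable, and $\theta''_a$ uses only the bookings before $a$.

**PROPOSITION 2.** *Take $K'=C\log\Gamma$. Suppose that the coefficients are negligibly far from their targets, except with negligible probability. Then $z''$ is a policy with $0\le z''_a\le m_aX_a$ on contract arcs. The differences $\mathbb EX_a-\pi_a$ and $\mathbb Ez''_a-\mathbb Ez^*_a$ are negligible. Except with negligible probability, the spread is $O(\log\Gamma)$ and, for all $i$ and $t$,*

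$$|\partial_t(z''-z)|\le O(\log^2\Gamma)\,r,\qquad w_{i,t}(z'')\le O(\log\Gamma)\,r_i .$$

## 7. Lower Bounds

Consider $M$ ports, each with one supplier and one customer, so that $n=2M$. Each period is a stage. A *round* consists of two periods and a perfect matching of the ports, fixed in advance.

In the first period of a round, each supplier receives one unit. It has two ships of capacity one, bound for its own customer and its partner's customer. The ships arrive in the second period, when exactly one customer in each matched pair demands two units.

The clairvoyant sends both units to that customer. Its stocks never change, and it has buffers $r_i=2$. Theorem 2(i) forces a policy to use only these ships, within their capacities. For such a policy, let $D=\max_i|x_{i,T}-q^0_i|$.

**THEOREM 3.** *(a) For $M=2^k$ with $k\ge1$, there is an instance with independent stages and $T=2k$ in which every such policy has $\Pr(D\ge k/4)\ge1/2$.*

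*(b) For even $M$, there are $O(M^4)$ rounds and a demand law, dependent across stages, under which every such policy has $\mathbb ED^2\ge(n/16)^2$. If the demands in these rounds are instead chosen by independent fair coins, every such policy has $\Pr(D\ge n/16)>0$.*

Part (a) shows that the factor in Theorem 2 must be $\Omega(\log n)$. Since $D\le T$, part (b) shows that Theorem 2 fails for dependent stages when $\delta=T^{-2}$. It also shows that no polylogarithmic bound can hold with probability one.

## 8. Conclusions

With independent stages, polylogarithmically larger buffers let a non-anticipative shipper match the freight cost of a clairvoyant one. Under the assumptions of Theorem 1, contracts can therefore be chosen by a sampled two-stage model, and negotiated timetables by its linear relaxation.

Three questions remain. The best factor in Theorem 2 lies between one and four powers of the logarithm. Our timetables have logarithmic spread, and constant spread would be closer to chartering practice. Finally, Theorem 3 rules out arbitrary dependence between stages but leaves rapidly mixing data open.

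## References

Ahuja RK, Magnanti TL, Orlin JB (1993) *Network Flows*. Prentice Hall.

Ajtai M, Aspnes J, Naor M, Rabani Y, Schulman LJ, Waarts O (1998) Fairness in scheduling. *Journal of Algorithms* 29(2).

Alweiss R, Liu YP, Sawhney M (2021) Discrepancy minimization via a self-balancing walk. *Proc. STOC*. arXiv:2006.14009.

Anonymous (n.d.) Scalable multi-stage stochastic optimization for freight procurement in transportation-inventory systems. Manuscript submitted to *Management Science*.

Anshelevich E, Kempe D, Kleinberg J (2008) Stability of load balancing algorithms in dynamic adversarial systems. *SIAM Journal on Computing* 37(5).

Bansal N, Feldheim ON (2022) The power of two choices in graphical allocation. *Proc. STOC*.

Benjamini I, Duminil-Copin H, Kozma G, Yadin A (2015) Disorder, entropy and harmonic functions. *Annals of Probability* 43(5):2332–2373.

Cetin S, Chen Y, Goldberg DA (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

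Correa J, Cristi A, Dütting P, Hajiaghayi M, Olkowski J, Schewior K (2023) Trading prophets. *Proc. EC*.

Freedman DA (1975) On tail probabilities for martingales. *Annals of Probability* 3(1):100–118.

Gupta A, Krishnaswamy R, Kumar A, Singla S (2020) Online carpooling using expander decompositions. *Proc. FSTTCS*.

Huang L, Neely MJ (2011) Delay reduction via Lagrange multipliers in stochastic network optimization. *IEEE Transactions on Automatic Control* 56(4).

Kleywegt AJ, Shapiro A, Homem-de-Mello T (2002) The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization* 12(2).

Lan G (2022) Complexity of stochastic dual dynamic programming. *Mathematical Programming* 191.

Leclère V (2026) SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Lee CY, Shu S, Xu Z (2021) Optimal global liner service procurement by utilizing liner service schedules. *Production and Operations Management* 30(3):703–714.

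Lifshits M, Setterqvist E (2015) Energy of taut strings accompanying Wiener process. *Stochastic Processes and their Applications* 125(2).

Ma Z, Kwon RH, Lee CG (2010) A stochastic programming winner determination model for truckload procurement under shipment uncertainty. *Transportation Research Part E* 46(1):49–60.

Pereira MV, Pinto LM (1991) Multi-stage stochastic optimization applied to energy planning. *Mathematical Programming* 52:359–375.

Qin J, Chow Y, Yang J, Rajagopal R (2015) Control of generalized energy storage networks. arXiv:1504.05661.

Rabani Y, Sinclair A, Wanka R (1998) Local divergence of Markov chains and the analysis of iterative load-balancing schemes. *Proc. FOCS*.

Rockafellar RT, Wets RJB (1991) Scenarios and policy aggregation in optimization under uncertainty. *Mathematics of Operations Research* 16(1).

Vassos G, Lusby R, Pinson P (2025) Multistage stochastic optimization for drayage procurement in container logistics using stochastic dual dynamic programming. arXiv:2505.01813.

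Zhang J, Jaillet P (2025) Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

## Appendix A: Mathematical Proofs

We use Freedman's (1975) inequality in the following form. Let $S$ be a sum of martingale differences, each at most $\lambda$ in absolute value, whose conditional variances surely sum to at most $v$. Then

$$\Pr(|S|\ge K)\le2\exp\Big(-\frac{K^2}{2v+2\lambda K/3}\Big).$$

Theorem 1 rests on Sections 5 and 6, so it is proved after them.

### A.1. Proof of Lemma 1

Form a graph with nodes $(i,t)$ for $1\le t\le T+1$. Place flow $\Delta_a$ on an arc from $(i(a),t_1(a))$ to $(j(a),t_1(a))$. Place flow $(\partial_t\Delta)_i$ on a holding arc from $(i,t)$ to $(i,t+1)$. Flow is conserved at all nodes with $t\le T$, and node $(i,T+1)$ has excess $(\partial\Delta)_i$.

Reverse the arcs with negative flow. A nonnegative flow decomposes, in polynomial time, into cycles and paths from deficit nodes to excess nodes (Ahuja et al. 1993). Discard the cycles. Let $\alpha_{ij}$ be the total value of the paths from $(i,T+1)$ to $(j,T+1)$, and let $\Delta^{ij}$ be their signed flow on the original arcs.

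By conservation, these paths carry $\partial_t\Delta^{ij}$ on the holding arcs of period $t$. This gives both identities. On every arc, all paths have the sign of the original flow and their total does not exceed it. This gives both inequalities. □

### A.2. Proof of Lemma 2

Let $\gamma_I$ be the least number such that every output of the procedure for $I$ satisfies

$$\sum_{c\ne0}|\partial_tG^c-\partial_{t'}G^c|\le\gamma_Ir\qquad\text{for all }t,t'\ge0 .$$

It is zero at the root. Restricting the flows to a child block preserves this inequality.

The flows $G^0$ and $\tilde G^0$ are restrictions of $z^*$ in two scenarios that agree on $I$. The positions in these scenarios differ by at most $2r$, both just before $I$ and at any period of $I$. By (1), $|\partial_t\Delta^0|\le4r$. Hence

$$\sum_c|\partial_t\Delta^c|\le(4+2\gamma_J)r .$$

Lemma 1 gives $\gamma_I\le\gamma_J+2\varepsilon(4+2\gamma_J)$, that is, $\gamma_I+2\le(1+4\varepsilon)(\gamma_J+2)$. Thus $\gamma_I\le2(e^{0.1}-1)<1$ for every block. The bounds on $\Delta^c$ and $G^c$ follow, and Lemma 1 with $t=T$ bounds the load of $\alpha$.

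Now fix an arc $a$ of stage $p$. For $I\ni p$, let $\mu_I=\mathbb E(\sum_{c\ne0}|G^c_a|\mid\xi_p)$, where the procedure is run on $\xi_I$. By independence, both inputs passed to the parent have the conditional law of $\xi_J$ given $\xi_p$. In particular, $G^0_a$ and $\tilde G^0_a$ each have the conditional law of $z^*_a$, so

$$\mathbb E(|\Delta^0_a|\mid\xi_p)\le2\,\mathbb E(|z^*_a-\bar z_a|\mid\xi_p)=4f_a .$$

By Lemma 1, $\mu_I\le\mu_J+\varepsilon(4f_a+2\mu_J)$. Since $\mu=0$ at the root, $\mu_p\le2f_a(e^{0.05}-1)\le f_a/8$. Jensen's inequality completes the proof. □

### A.3. Proof of Lemma 3

Fix a step $S$ and a site $i_0$. Put $\psi^S=\mathbf 1_{i_0}/r_{i_0}$, and define deterministic vectors backward in time by

$$\psi^{s-1}_i=\psi^s_i+\sum_jQ^s_{ij}(\psi^s_j-\psi^s_i),\qquad Q^s_{ij}=\frac{A^s_{ij}+A^s_{ji}}{2Kr_i}.$$

We have $\sum_jQ^s_{ij}\le1/2$, and $r_iQ^s_{ij}$ is symmetric. Hence $\psi^s\ge0$ and $\sum_ir_i\psi^s_i=1$ for all $s$. This recursion is the transpose of the linear part of (4), so

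$$\frac{W_{S,i_0}}{r_{i_0}}=\sum_{s\le S}\langle\psi^s,[\beta^s]\rangle. \tag{11}$$

The summands are martingale differences. Each has absolute value at most $\sum_{i,j}|\beta^s_{ij}|(\psi^s_i+\psi^s_j)\le\lambda$. This proves the first two claims. The same duality shows that the linear part of (4) does not increase $\max_i|W_i|/r_i$.

With $0/0=0$, put

$$\mathcal D_s=\sum_{i,j}A^s_{ij}\frac{(\psi^s_i-\psi^s_j)^2}{\psi^s_i+\psi^s_j}.$$

The Cauchy–Schwarz inequality gives

$$\langle\psi^s,[\beta^s]\rangle^2\le\lambda\sum_{i,j}|\beta^s_{ij}|\frac{(\psi^s_i-\psi^s_j)^2}{\psi^s_i+\psi^s_j}.$$

So the $s$th conditional variance in (11) is at most $\lambda H\mathcal D_s$.

We bound $\sum_s\mathcal D_s$ by entropy. Let $\phi(x)=x\log x$ and $\mathcal E(\psi)=\sum_ir_i\phi(\psi_i)$. The number $\psi^{s-1}_i$ is a convex combination of $\psi^s_i$ and the midpoints $(\psi^s_i+\psi^s_j)/2$, in which the midpoints have weights $2Q^s_{ij}$. Therefore

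$$\mathcal E(\psi^s)-\mathcal E(\psi^{s-1})\ge\frac1K\sum_{i,j}A^s_{ij}\Big(\phi(\psi^s_i)+\phi(\psi^s_j)-2\phi\big(\tfrac{\psi^s_i+\psi^s_j}2\big)\Big)\ge\frac{\mathcal D_s}{2K}.$$

The last step uses $\phi(1+x)+\phi(1-x)\ge x^2$ for $|x|\le1$.

We have $\mathcal E(\psi^S)=-\log r_{i_0}$, and Jensen's inequality gives $\mathcal E(\psi^0)\ge-\log\sum_ir_i$. Hence $\sum_s\mathcal D_s\le2K\log N$. Apply Freedman's inequality with $v=2\lambda HK\log N$, and use $2/3<\log2\le\log N$. □

### A.4. Proofs of Proposition 1 and Theorem 2

*The accounts.* All coefficients in (7) are fixed before $J$ begins, and $\xi_J$ is independent of everything known at that time. The two runs in the sampling step are identically distributed, so $[\mathbb E\alpha^c]=\mathbb E\partial\Delta^c=0$. Hence $[\beta^J]$ has conditional mean zero.

The conditional mean of $|\beta^J_{ij}|$ is at most $(1+2\varepsilon)A^J_{ij}/\varepsilon\le42LA^J_{ij}$. By Lemma 2, $\beta^J$ has load at most $15$ and $A^J$ has load at most $1$. Lemma 3 therefore applies at every depth with $\lambda=15$ and $H=42L$. It applies whether or not the coefficients are close to their targets.

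There are fewer than $P$ nonleaf blocks. So all accounts satisfy $|W|\le Kr$ throughout, except with probability $\rho$. Thus there is a *good event*, of probability at least $1-2\rho$, on which this bound holds and $|\theta^J_{ij}-\Theta_{ij}(W)|\le\tau$ everywhere.

By Lemma 3, $\mathbb E\Theta(W)=0$, and $|\Theta_{ij}(W)|\le P/2-1$ at the start of any block. It follows that $|\mathbb E\theta_c|\le\tau+\rho P$ for $c\ne0$.

*Positions.* Let $z^k$ be the sum of $Z_I$ over the blocks of depth $k$, and let period $t$ lie in block $J$ of depth $k<L$. Consider $\partial_t(z^{k+1}-z^k)$ on the good event. By (4) and (6), the blocks before $J$ contribute the current account, up to an error of $\tau Pr\le r$. By (5) and Lemmas 1 and 2, block $J$ contributes at most $2(6+6\varepsilon)r\le13r$. Summing over depths gives

$$|\partial_t(z^L-z^*)|\le L(K+14)r .$$

The policy (8) differs from $z^L$ only through the terms $\mathbb E\theta_c$. By Lemma 2, these change a position by at most $P(\tau+\rho P)r\le2r$.

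*Property (i).* Lemma 2 gives $|z_a-\bar z_a|\le f_a/4$. The coefficients in (8) are independent of $\xi_p$, so $\mathbb E(z_a\mid\xi_p)=\bar z_a$.

Condition on $\xi_p$. If $f_a=0$, then $z_a=z^*_a$. Otherwise let $\omega=\Pr(z^*_a>\bar z_a)\in(0,1)$. By Jensen's inequality,

$$\mathbb E\varphi(z^*_a)\ge\omega\,\varphi\Big(\bar z_a+\frac{f_a}\omega\Big)+(1-\omega)\,\varphi\Big(\bar z_a-\frac{f_a}{1-\omega}\Big).$$

The right side is the value at $\bar z_a$ of the chord of $\varphi$ between these two points. Since $z_a$ lies between them and has mean $\bar z_a$, that value is at least $\mathbb E\varphi(z_a)$.

*Cargo in transit.* Since $z^*_a\ge0$, we have $f_a\le\bar z_a$, and so $0\le z_a\le2\bar z_a$. Group the terms of $w_{i,t}(\bar z)/r_i$ by stage. The groups are independent, lie in $[0,1]$, and have total mean at most one. Hence $\mathbb E\exp(w_{i,t}(\bar z)/r_i)\le e^{e-1}<e^2$. Markov's inequality and a union bound give the stated bound, except with probability $\rho$. This proves Proposition 1.

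For Theorem 2, set the coefficients equal to their targets, take $\tau=0$ and $\rho=\delta/(3P^2)$, and use (1). □

### A.5. Proof of Lemma 4

Put $\psi^a=\psi$ and $\psi^{s-1}=\psi^s-\frac{\pi_s}{2K'}\langle v_s,\psi^s\rangle v_s$. Then

$$\langle\psi,V_a\rangle=\sum_{s\le a}(X_s-\tilde\pi_s)\langle v_s,\psi^s\rangle,\qquad\|\psi^{s-1}\|_2^2\le\|\psi^s\|_2^2-\frac{\pi_s}{2K'}\langle v_s,\psi^s\rangle^2 .$$

The summands are martingale differences bounded by one, which gives the first two claims. Their conditional variances sum to at most $\frac32\sum_s\pi_s\langle v_s,\psi^s\rangle^2\le3K'$. Freedman's inequality gives the third claim. □

### A.6. Proof of Proposition 2

*Capacities.* A variable in $[0,1]$ with mean $u$ has mean absolute deviation at most $2u(1-u)$. Applying this conditionally on $\xi_p$, and using the concavity of $u(1-u)$, gives $\mathbb Ef_a\le y_a\sigma_a$. Applying it to $\bar z_a/y_a$ gives $\mathbb E|\bar z_a-y_au_a|\le2y_a\sigma_a$. Since $|z_a-\bar z_a|\le f_a/4$ and $\xi_p$ is independent of the past,

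$$|\hat z_a-y_au_a|\le y_a\sigma_a/4,\qquad\mathbb E\big(|z_a-\hat z_a|\ \big|\ \text{past}\big)\le3y_a\sigma_a. \tag{12}$$

Thus $|b_a|\le y_a\sigma_a/2$ and $|b_a|/\tilde\pi_a\le m_a\sigma_a$. It follows that $0\le z''_a\le m_aX_a\min\{1,2u_a\}$.

*First account.* The definition of $\mathcal Y$ and (12) allow Lemma 3 with $\lambda=1$ and $H=24$. When the coefficients equal their unclipped targets, the account equals $\partial_t(z'-z)$ at the end of each stage. A partial stage adds at most $r$. Hence $|\partial_t(z'-z)|\le O(\log^2\Gamma)r$, except with negligible probability.

*Second account.* Condition on all data and on all randomness other than the booking draws, and reveal the $X_a$ one at a time. The variable $\beta_a=(X_a/\tilde\pi_a-1)b_a$ has conditional mean zero and satisfies $|\beta_a|\le m_a$. Its conditional absolute mean is at most $2|b_a|\le y_a\sigma_a$. Lemma 3 applies with $\lambda=1$ and $H=8$. The account before arc $a$ involves only earlier arcs, so $z''$ is non-anticipative. By (10),

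$$z''_a-z'_a=m_au_a(X_a-\pi_a)+\theta''_a\,y_a\sigma_a/8+\beta_a. \tag{13}$$

The second account bounds the effect of the last two terms on the positions by $O(\log^2\Gamma)r$, except with negligible probability.

*Timetable.* Apply Lemma 4 to the coordinate vectors and to $v_{a+1}$. Except with negligible probability, no $\vartheta_a$ is clipped, so $V_a=\sum_{s\le a}(X_s-\pi_s)v_s$, and all coordinates of $V_a$ are at most $K'$ in absolute value. The site coordinates bound the effect of the first term of (13) by $\sqrt3K'r$. The lane coordinates bound the spread by $1+2\sqrt3K'$.

*Means.* The unclipped versions of $\theta'_a$, $\theta''_a$ and $\vartheta_a$ have mean zero and are bounded by $\Gamma^{O(1)}$. Clipping has negligible probability, so all three coefficients have negligible means. The claims on $\mathbb EX_a$ and $\mathbb Ez''_a$ follow from the definition of $\tilde\pi_a$, (9) and (13).

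*Cargo in transit.* Over the contract arcs in transit to $i$ in period $t$, we have $\sum_am_au_a\pi_a=\sum_a\mathbb Ez^*_a\le r_i$. Since $m_a\le r_i$ and $\tilde\pi_a\le3\pi_a/2$,

$$\mathbb E\exp\Big(\sum_am_au_aX_a/r_i\Big)\le e^{3(e-1)/2}.$$

Markov's inequality bounds the cargo on these arcs, and Proposition 1 bounds it on the others. □

### A.7. Proof of Theorem 1

*Step 1: A two-stage model with complete recourse.* Add an artificial site $0$ with unconstrained stock. Join it to every site, in both directions and in every period, by arcs with zero travel time and unit price $\Pi$. On real arcs add the bound $z_a\le2\Gamma^2$, which every solution of (3) already satisfies. Subtract the constant $\sum_{i,t}h_iq^0_i$ from the objective.

Apart from the artificial flows, the objective is now bounded in absolute value by some $U=\Gamma^{O(1)}$. Choose $\Pi=\Gamma^{O(1)}$ so that $\Pi\ge2U+\Gamma^3$ and $U/\Pi$ is negligible.

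For given $y$ and $\xi$, the second stage is a linear program. Clearing every supply and demand through site $0$ is feasible and uses volume at most $\Gamma^3$. An optimal solution therefore has artificial volume at most $\Gamma^3+1$. The optimal value is $2\Pi$-Lipschitz in each $y_a$, because flow on $a$ can be replaced by artificial flows at its departure and its arrival.

We use sample average approximation (Kleywegt et al. 2002). Apply Hoeffding's inequality on a grid of inverse-polynomial mesh, which has $\exp(\Gamma^{O(1)})$ points. It shows that $\Gamma^{O(1)}$ sampled scenarios estimate the expected value within $\eta/8$ for all $y\in\mathcal Y$, except with negligible probability. Solve the sampled model. It is a mixed-integer program in case (a) and a linear program in case (b).

For the resulting $y$, let $z^*(\xi)$ be the optimal solution returned by a fixed polynomial-time solver. This plan has buffers $r$, with $r_0=2\Gamma^3+2$, so $N=\Gamma^{O(1)}$. Averaged over the sample, and with the constant restored, its expected penalized cost is at most $Z(r)+\eta/2$. Its expected artificial volume is at most $(2U+1)/\Pi$, which is negligible.

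*Step 2: A reference policy.* Apply Proposition 1 with negligible $\tau$ and $\rho$. In case (b), also apply Proposition 2. The expected linear objective is preserved up to a negligible amount. For spot and artificial arcs this follows from Theorem 2(i). For contract arcs, holding costs and capacity prices, only the means matter.

Now omit all artificial flows. If their volume is $B$, each stock changes by at most $B$. The linear holding cost rises by at most $\Gamma^3B$, which the saved penalty $\Pi B$ covers. By Markov's inequality, $B\le1$ except with negligible probability. Thus, except with negligible probability, all stocks and positions are within $O(\log^4\Gamma)r_i\le\kappa r_i/2$ of $q^0_i$.

*Step 3: Computation.* The flows $\bar G^c_p(\xi_p)$, their means, the numbers $u_a$ and the expectations in (7) are all means of variables bounded by $\Gamma^{O(1)}$. Each variable can be sampled by solving at most $P$ linear programs and doing polynomial further work. By Hoeffding's inequality, polynomially many fresh samples estimate them with negligible error and negligible failure probability.

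The linear part of (4) is nonexpansive (Appendix A.3), and the accounts are bounded by $\Gamma^{O(1)}$. So the errors made in successive updates of an account at most add up. Errors are not amplified from one depth to the next, because (7) is defined with the coefficients actually used. Clipping the estimated values of $\Theta$ therefore gives coefficients that meet the hypotheses of Propositions 1 and 2. We take the reference policy to be the one defined by these coefficients.

The terms $\mathbb E\theta_c$ are negligible and can be left out of the computation. Lemma 4 permits estimates of $u_a$ in the vectors $v_a$, with a negligible effect on the positions. The division in (10) is harmless: arcs with $\pi_a<\Gamma^{-c}$ receive a ship only with negligible probability, and for the others we increase the accuracy by the factor $\Gamma^c$.

We truncate the computed flows to the booked capacities, and to $[0,2\Gamma^2]$ on spot arcs. Except with negligible probability, they are negligibly far from the reference flows.

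*Step 4: Feasibility in every scenario.* At the start of each stage, check whether its computed flows would make a stock negative, or a position exceed $\bar q_i$, during that stage. If so, ship nothing from then on. After such a stop, suppliers' stocks cannot fall and customers' positions cannot rise, so the policy remains feasible. In case (b), if the drawn timetable violates the spread bound, book and ship nothing.

By Steps 2 and 3, these events have negligible probability. On any failure event, the true cost exceeds the reference linear cost by at most $\Gamma^{O(1)}$, with an exponent that does not depend on $\Pi$ or on the sampling accuracy. Otherwise there is no backlog, and the two costs differ negligibly. The expected total cost is therefore at most $Z(r)+\eta$. □

### A.8. Proof of Theorem 3

Let $Y_v$ be the combined stock of the two sites of port $v$ at the end of a round, minus its initial value. At the end of the horizon, $D\ge\max_v|Y_v|/2$.

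When $v$ and $v'$ are matched, $Y_v$ changes by $g+\chi$ and $Y_{v'}$ changes by $-(g+\chi)$. Here $g\in[-1,1]$ is the net shipment from port $v'$ to port $v$. The sign $\chi$ is $-1$ if the demand occurs at $v$ and $+1$ otherwise. The policy chooses $g$ before it sees $\chi$.

*(a)* Label the ports by $\{0,1\}^k$. Round $s$ matches ports that differ only in bit $s$. One fair coin per round decides whether demand occurs at all ports with bit $s$ equal to $0$, or at all those with bit $s$ equal to $1$.

We follow a group of ports that share their first $s-1$ bits, starting with all ports. Round $s$ leaves the group's average $\bar Y$ unchanged. After the round, its two halves have averages $\bar Y\pm(g'+\chi)$, where $g'$ is determined before the fair sign $\chi$. Move to the half with the larger average.

The average never falls. In each round it rises by at least one with conditional probability at least $1/2$. The final port therefore has $Y_v\ge k/2$ with probability at least $1/2$.

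*(b)* Partition all pairs of ports into $M-1$ perfect matchings, and run through this list $M^3$ times. The demand process keeps integer labels $\Lambda_v$, initially zero, which do not depend on the policy. For a matched pair it acts as follows.

* If $\Lambda_v>\Lambda_{v'}$, it sets $\chi=1$ and leaves the labels unchanged. Then $\langle\Lambda,Y\rangle$ changes by $(\Lambda_v-\Lambda_{v'})(g+1)\ge0$.
* If $\Lambda_v=\Lambda_{v'}$, it draws a fair sign $\chi$, adds it to $\Lambda_v$ and subtracts it from $\Lambda_{v'}$. Then $\|\Lambda\|_2^2$ rises by $2$. The change in $\langle\Lambda,Y\rangle$ is $\chi(Y_v-Y_{v'})+2\chi(g+\chi)$, which has conditional mean $2$.

At the end, $\mathbb E\langle\Lambda,Y\rangle\ge\mathbb E\|\Lambda\|_2^2$. The Cauchy–Schwarz inequality then gives $\mathbb E\|Y\|_2^2\ge\mathbb E\|\Lambda\|_2^2$.

If every pass through the list contains a tie, then $\|\Lambda\|_2^2\ge2M^3$. If some pass contains none, the labels are distinct integers from then on, so $\|\Lambda\|_2^2\ge M(M^2-1)/12\ge M^3/16$. In both cases,

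$$\mathbb ED^2\ge\frac{\mathbb E\|Y\|_2^2}{4M}\ge\frac{M^2}{64}=\Big(\frac n{16}\Big)^2 .$$

Under independent fair coins, every demand sequence of this process has positive probability. This gives the last claim. □
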